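\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\aff}{aff}

\title{Faces from convex combinations: a short proof of the intersection theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent theorem of Scott, answering a question of Weis, states that each face of the intersection of two convex sets in a real vector space is the intersection of the faces it generates in the two sets. We prove this theorem in about ten lines from the definition of a face. After the origin is placed in the face, the proof consists of writing one point as a convex combination in two ways. It uses no preorders, quotients, homogenization or relative interiors.

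The one lemma behind this proof also gives a short derivation of Scott's six descriptions of the joint supporting subspace. Both theorems are proved for arbitrary convex sets, in any dimension.
\end{abstract}

\section{Introduction}

In finite dimensions, a non-empty face of a convex set is generated by any point of its relative interior, so that questions about faces become questions about points. In a general vector space a face need not have such a point. This led Weis \cite[Open Problem 5.10]{weis} to ask whether a face of $C\cap D$ can fail to be the intersection of a face of $C$ with a face of $D$. Scott \cite[Theorem 6.2]{scott} showed that it cannot, as an application of an order-theoretic theory of convex sets.

How much theory does this answer need? The case of convex cones suggests that it needs very little. Let $A$ be a non-empty face of the intersection of two convex cones $K,G$. The faces that it generates are well known to be $K\cap(A-K)$ and $G\cap(A-G)$. A point in both has the form $x=a-k=b-g$, with $a,b\in A$, $k\in K$ and $g\in G$. Then
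\[
z:=k+b=a+g\in K\cap G,\qquad x+z=a+b\in A,
\]
and so $x\in A$. We show that this computation can be carried out on convex sets directly, without lifting them to cones. Our only tool is Lemma~\ref{lem:face}: if $0\in A\subseteq C$ are convex, then $C\cap\cone(A-C)$ is a face of $C$. With it we reprove two results of \cite{scott}.
\begin{itemize}
\item \emph{Faces of intersections.} This is our main subject, Theorem~\ref{thm:main}. Its whole proof is in Section~\ref{sec:main}.
\item \emph{The joint supporting subspace.} The six descriptions of this flat were the goal for which the theory in \cite{scott} was built. In Theorem~\ref{thm:jss} we obtain four of them from one cycle of inclusions, and the other two by direct computation.
\end{itemize}
The statements are Scott's, and our contribution is the shorter route to them. None of our proofs relies on a cited result.

\subsection{Prior works}

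The intersection theorem is standard in finite dimensions; see \cite[Proposition 2.2]{lrs} for closed sets. For faces generated by a point, the identity $F_{C\cap D}(x)=F_C(x)\cap F_D(x)$ was proved in general vector spaces by Weis and Shirokov \cite{ws}, after a related result of Dubins \cite{dubins} for a different notion of face. It gives the theorem for faces with non-empty intrinsic core \cite[Corollary 5.9]{weis}.

The closest work, and the only earlier proof of the general case that we know of, is \cite{scott}. That proof represents generated faces as minimum sets of preorders (Theorem 5.12 there), computes the minimum set of an intersection of preorders (Lemma 6.3), and identifies the intersection of two particular preorders (Lemma 6.4). The representation comes from a conic version (Theorem 5.1) through three dehomogenization lemmas (5.14--5.16), and rests on the description of faces by preorders and oriented maps. A shortcut sketched in Remark 5.17 there also uses that description.

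We keep two ingredients of Scott's work. The set $C\cap\cone(A-C)$ is one of the formulas for the generated face in \cite[Remark 5.13]{scott}; for a single point it is a form of Alfsen's formula \cite[p.~121]{alfsen}, see also \cite[Proposition 2.4]{dr}. The point $z$ in \eqref{eq:z} below is a weighted version of a midpoint in the proof of \cite[Lemma 6.4]{scott}. Two observations remove everything else. First, the set can be seen to be a face by a single addition in the cone, so it need not be derived from a theory of faces. Second, the segment from $z$ to the point under consideration already meets the given face, so there are no cones or minimum sets to compare.

One can also assemble a proof from \cite{weis}, although this is not done there. By \cite[Corollary 7.3]{weis}, a point of $F_C(A)\cap F_D(A)$ lies in $F_C(a)\cap F_D(b)$ for some $a,b\in A$, and the identity of Weis and Shirokov applies at $(a+b)/2$. The work then lies in the quoted results, whose proofs pass through two Menelaus configurations and the relative algebraic interior of a convex hull \cite[Proposition 4.1, Lemma 7.1]{weis}. We need neither. In particular, our face is given as an intersection of two convex sets, so its convexity requires no argument.

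\section{Notation}

All vector spaces are real, and $X$ denotes one of arbitrary dimension. Sums and differences of sets are taken elementwise. A \emph{face} of a convex set $C\subseteq X$ is a convex subset $F\subseteq C$, possibly empty, such that
\[
x,y\in C,\quad 0<t<1,\quad tx+(1-t)y\in F\quad\implies\quad x,y\in F.
\]
This is the classical definition, in which Weis posed the problem. The appendix checks that it agrees with the definition adopted in \cite{scott}. An intersection of faces of $C$ is a face, so for each $S\subseteq X$ there is a smallest face of $C$ containing $C\cap S$. It is the \emph{generated face} $F_C(S)$.

A \emph{convex cone} contains $0$ and is closed under sums and positive multiples. We put
\[
\cone(S):=\{0\}\cup\{\lambda s\mid \lambda>0,\ s\in S\}.
\]
This is a convex cone when $S$ is convex, because $\lambda s+\mu s'\in(\lambda+\mu)S$ for $s,s'\in S$ and $\lambda,\mu>0$.

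\section{Faces of intersections}
\label{sec:main}

\begin{theorem}[Intersection theorem {\cite[Theorem 6.2]{scott}}]
\label{thm:main}
Let $C,D\subseteq X$ be convex, and let $A$ be a face of $C\cap D$. Then
\[
A=F_C(A)\cap F_D(A).
\]
\end{theorem}

Only the inclusion $\supseteq$ is at issue, so an upper bound on the generated faces is all that we need.

\begin{lemma}[A cone containing the generated face]
\label{lem:face}
Let $A\subseteq C\subseteq X$ be convex sets with $0\in A$. Then $C\cap\cone(A-C)$ is a face of $C$ containing $A$. In particular, $F_C(A)\subseteq\cone(A-C)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:face}]
The convex cone $Q:=\cone(A-C)$ contains $A$ and $-C$, since $0\in A\subseteq C$. Suppose that $tx+(1-t)y\in Q$, with $x,y\in C$ and $0<t<1$. Adding $(1-t)(-y)\in Q$ gives $tx\in Q$, so $x\in Q$. Likewise $y\in Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
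If $A$ is empty, so are both generated faces. Otherwise translate so that $0\in A$, and let $x\in F_C(A)\cap F_D(A)$ be non-zero. By Lemma~\ref{lem:face},
\[
x=\lambda(a-c)=\mu(b-d)
\]
for some $a,b\in A$, $c\in C$, $d\in D$ and $\lambda,\mu>0$. Rearranging,
\begin{equation}
\label{eq:z}
z:=\frac{\lambda c+\mu b}{\lambda+\mu}=\frac{\lambda a+\mu d}{\lambda+\mu},
\end{equation}
where the first fraction lies in $C$ and the second in $D$. Thus $x,z\in C\cap D$, and
\[
\frac{x+(\lambda+\mu)z}{1+\lambda+\mu}=\frac{0+\lambda a+\mu b}{1+\lambda+\mu}\in A
\]
because $0,a,b\in A$. Since $A$ is a face of $C\cap D$, we conclude that $x\in A$.
\end{proof}

\section{The joint supporting subspace}

The second theorem needs some vocabulary from \cite{scott}. The \emph{lineality} of a convex cone $P$ is the subspace $\lin(P):=P\cap(-P)$, and $P$ is \emph{pointed} if $\lin(P)=\{0\}$. Let $\pi_P$ be the quotient map by $\lin(P)$. The convex cone $\pi_P(P)$ is pointed, since its preimage is $P+\lin(P)=P$.

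A \emph{separating flat} of $C$ and $D$ is a set $f^{-1}(0)$, where $f:X\to Y$ is an affine map into a vector space such that $f(C)\subseteq Y_+$ and $f(D)\subseteq -Y_+$ for some pointed convex cone $Y_+\subseteq Y$. Flats may be empty, and $\aff\varnothing=\varnothing$.

\begin{theorem}[Six descriptions of one flat {\cite[Theorem 5.18]{scott}}]
\label{thm:jss}
Let $C,D\subseteq X$ be convex. Put $I:=C\cap D$, $K:=\cone(C\times\{1\})$ and $G:=\cone(D\times\{1\})$. The following sets are equal.
\begin{enumerate}
\item $\{x\in X\mid (x,1)\in\lin(K-G)\}$.
\item $\lin\cone(C-D)+I$.
\item The smallest separating flat of $C$ and $D$.
\item $\lin\cone(C-I)+\lin\cone(D-I)+I$.
\item $\aff(F_C(D)\cup F_D(C))$.
\item $\aff S$, where $S$ consists of all points $c,c'\in C$ and $d,d'\in D$ that occur in a relation $c-d=\lambda(d'-c')$ with $\lambda>0$.
\end{enumerate}
\end{theorem}

This set is the \emph{joint supporting subspace}, first defined in finite dimensions in \cite{bilateral}. We prove the cycle $2\subseteq6\subseteq5\subseteq4\subseteq2$, which replaces the decompositions of $\lin(K-G)$ in \cite{scott} and their dehomogenization. Lemma~\ref{lem:face} enters once. The step $1=3$ is Scott's argument, written out from the definitions.

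\begin{proof}[Proof of Theorem~\ref{thm:jss}]
Write $T_j$ for the set in point $j$.

$1=3$: With $P:=K-G$ and $Y_+:=\pi_P(P)$, the map $x\mapsto\pi_P(x,1)$ shows that $T_1$ is a separating flat. Now let $f$ and $Y_+$ define any separating flat. The linear map $(x,t)\mapsto f(x)+(t-1)f(0)$ sends $K-G$ into the pointed cone $Y_+$, so it vanishes on $\lin(K-G)$. Hence $T_1\subseteq f^{-1}(0)$.

$6\subseteq5$: A relation $c-d=\lambda(d'-c')$ gives
\[
\frac{c+\lambda c'}{1+\lambda}=\frac{d+\lambda d'}{1+\lambda}\in I.
\]
Both generated faces contain $I$, so $c,c'\in F_C(D)$ and $d,d'\in F_D(C)$.

Suppose that $I=\varnothing$. Then $T_2$, $T_4$, $T_5$, and hence $T_6$, are empty. An element of $\lin(K-G)$ has the form $k-g=g'-k'$ with $k,k'\in K$ and $g,g'\in G$, so that $k+k'=g+g'\in K\cap G=\{0\}$. Non-zero elements of $K$ and $G$ have positive last coordinate, so $k=g=0$. Thus $T_1$ is empty too.

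Suppose now that $I\ne\varnothing$. Translating $C$ and $D$ by a common vector translates $T_2,\dots,T_6$, and hence $T_1=T_3$, by that vector. We may therefore assume $0\in I$. Each of $C-D$, $C-I$ and $D-I$ then contains $I$ and $-I$. So the term $+I$ can be dropped from $T_2$ and $T_4$, and both are subspaces.

$5\subseteq4$: By Lemma~\ref{lem:face} and the inclusion $C\subseteq C-I$,
\[
F_C(D)=F_C(I)\subseteq C\cap\cone(I-C)\subseteq\lin\cone(C-I).
\]
The same holds with $C$ and $D$ exchanged.

$4\subseteq2$: Both $C-I$ and $-(D-I)$ are contained in $C-D$.

$2\subseteq6$: Since $0\in S$, the set $T_6$ is the linear span of $S$. A non-zero $x\in T_2$ can be written as $x=\alpha(c-d)=\beta(d'-c')$, with $c,c'\in C$, $d,d'\in D$ and $\alpha,\beta>0$. Then $c,d\in S$, so $x\in T_6$.

$1=2$: It is enough to show that $K-G=\cone(C-D)\times\mathbb{R}$. The convex cone on the left is generated by the vectors $(c,1)$ and $(-d,-1)$, and the one on the right by the vectors $(c-d,0)$ and $(0,\pm1)$, for $c\in C$ and $d\in D$. As $0\in C\cap D$, each cone contains the generators of the other.
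\end{proof}

\section{Conclusion}

The obstacle in Weis's problem was that a face may have no point that generates it. The proof above shows that any point of the face will do as an origin, and that each membership $x\in A$ is then witnessed by just two further points $a,b\in A$. The order-theoretic framework of \cite{scott} has other uses, such as facial reduction and lexicographic maps, which we have not treated. For the two theorems considered here, Lemma~\ref{lem:face} takes its place.

\begin{thebibliography}{9}

\bibitem{alfsen}
E.~M. Alfsen, \emph{Compact Convex Sets and Boundary Integrals}, Springer, 1971.

\bibitem{dr}
R. D\'iaz Mill\'an and V. Roshchina, The intrinsic core and minimal faces of convex sets in general vector spaces, \emph{Set-Valued Var. Anal.} 31 (2023). arXiv:2107.07730.

\bibitem{dubins}
L.~E. Dubins, On extreme points of convex sets, \emph{J. Math. Anal. Appl.} 5 (1962), 237--244.

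\bibitem{lrs}
B.~F. Louren\c{c}o, V. Roshchina and J. Saunderson, Amenable cones are particularly nice, \emph{SIAM J. Optim.} 32 (2022). arXiv:2011.07745.

\bibitem{bilateral}
M.~S. Scott, Bilateral facial reduction: qualification-free subdifferential calculus and exact duality, arXiv:2510.12244.

\bibitem{scott}
M.~S. Scott, Convexity from order: a theory of faces and generalized separation, arXiv:2609.05775. We follow the numbering and terminology of the September 2026 version. A later version uses the name ``joint supporting flat''.

\bibitem{weis}
S. Weis, A note on faces of convex sets, \emph{J. Convex Anal.} 32 (2025), 901--919. arXiv:2404.00832.

\bibitem{ws}
S. Weis and M. Shirokov, The face generated by a point, generalized affine constraints, and quantum theory, \emph{J. Convex Anal.} 28 (2021). arXiv:2003.14302.

\end{thebibliography}

\appendix
\section{Appendix}

In \cite{scott}, faces are defined by point 3 below, and are shown in Theorem 3.19 there to be the classical faces. We include a proof so that our theorems can be read with either definition. It is not used above. For a convex cone $P$, put $\min_PC:=\{x\in C\mid C-x\subseteq P\}$. The empty face satisfies point 3 with the constant function $f=1$, so we consider only non-empty sets.

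\begin{proposition}[Agreement of the definitions of a face]
\label{prop:defs}
For a non-empty subset $F$ of a convex set $C\subseteq X$, the following are equivalent.
\begin{enumerate}
\item $F$ is a face of $C$.
\item $F=\min_PC$ for some convex cone $P\subseteq X$.
\item $F=C\cap f^{-1}(0)$ for some affine map $f$ on $X$ that sends $C$ into a pointed convex cone $Y_+$.
\end{enumerate}
In point 2 one may take $P=\cone(C-F)$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:defs}]
Translate so that $0\in F$. For every convex cone $P\supseteq C$ we then have $\min_PC=C\cap(-P)=C\cap\lin(P)$.

$1\implies2$: Take $P:=\cone(C-F)\supseteq C$, so that $\min_PC=C\cap\cone(F-C)\supseteq F$. Conversely, let $x=\lambda(a-c)\in C$, with $a\in F$, $c\in C$ and $\lambda>0$. Then $(x+\lambda c)/(1+\lambda)=\lambda a/(1+\lambda)\in F$, so $x\in F$.

$2\implies3$: From $0\in\min_PC$ we get $C\subseteq P$. Take $f:=\pi_P$ and $Y_+:=\pi_P(P)$.

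$3\implies1$: The set $F$ is convex. If $tx+(1-t)y\in F$ with $x,y\in C$ and $0<t<1$, then $tf(x)=-(1-t)f(y)\in\lin(Y_+)=\{0\}$, so $x,y\in F$.
\end{proof}

\begin{remark}[Faces of differences]
Proposition~\ref{prop:defs} is also all that Scott's argument for \cite[Theorem 6.1]{scott} requires. A non-empty face $F$ of $C-D$ equals $\min_P(C-D)$ for some convex cone $P$, for instance $\cone((C-D)-F)$. Fix any such $P$, and let $c\in C$ and $d\in D$. The sets $C-c$ and $d-D$ both contain $0$, so their sum lies in $P$ exactly when each of them does. Hence $F=\min_PC-\min_{-P}D$, which is a difference of faces.
\end{remark}

\end{document}
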